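# Optimal Long-Memory Stochastic Gradient Descent for Quadratic Problems with Product Noise: An Exact Formula for Prescribed Linear Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional-order and momentum methods reuse past gradients, and it has been proposed that an effective dimension should decide how. We determine exactly what such memory can achieve when the mean gradient is linear, the noise is multiplicative with a product covariance, and the scalar weights and real batch sizes are prescribed in advance. The matrix of the problem is invertible, and may be indefinite or non-symmetric. As the target error tends to zero, the optimal trade-off between iterations and samples is indexed by compact sets enclosing the spectrum. The convergence exponent is twice the Green function of the set at the origin. The mean batch size is the equilibrium average of the effective dimension at a complex ridge parameter. The lower bound covers every memory length and schedule, and an explicit algorithm attains it.

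For noiseless Gaussian least squares with integer batches, the formula gives the sample complexity of this class within an absolute constant for each individual covariance. It is exact in the high-dimensional limit for regular spectra without outliers. If such a spectrum fills an interval, time-invariant Caputo-type updates are asymptotically optimal, with kernels determined by a Hele-Shaw flow. For $d$ eigenvalues in geometric progression with a fixed ratio and condition number $\kappa$, each factor $e$ of accuracy costs $\exp\{(1+o(1))(\tfrac92 d\log\kappa)^{1/3}\}$ samples.

## I. Introduction

Large-scale learning and system identification depend on optimizers that work from noisy gradients. Plain stochastic gradient descent (SGD) uses each gradient once. Momentum methods keep an exponentially weighted history, and fractional-order methods are motivated by histories that fade much more slowly. Memory speeds up progress along flat directions, but it also stores noise and feeds it back into later steps.

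This conflict makes memory hard to tune, and the benefit of fractional updates has been questioned [3]. Partohaghighi, Marcia and Chen [1] proposed to control the fractional exponent by the two-scale effective dimension (2SED) of the Fisher matrix [2]. Their rate for non-convex objectives is the usual rate of SGD. It leaves open which memory is best, and whether an effective dimension determines it.

For exact gradients and linear problems, the answer is classical. If the spectrum is known to lie in a compact set, the best asymptotic rate is given by the Green function of that set at the origin [4], [5].

For stochastic gradients, the sharpest analyses concern particular families of methods. On Gaussian least squares with covariance $H$, accelerated SGD gains a factor $e$ every $O(\sqrt{d\operatorname{tr}H/\lambda_{\min}})$ samples [6]. Dimension-adapted momentum improves power-law exponents [7], and recursive step schedules exploit widely separated scales [8]. Trade-offs between iterations and samples for momentum methods are studied in [9]. The closest work is Yarotsky's [10], which builds on [11]. It identifies time-invariant methods with contours in the complex plane, writes their noise gain as a contour integral, and optimizes over contours with a corner, which correspond to fractional orders. These works do not give the optimum over all memories and schedules for a given problem.

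We find this optimum. Its main ingredient is an effective dimension $\mathcal N(z)$ defined for complex $z$. For least squares,

$$\mathcal N(z)=\sum_i\frac{\lambda_i^2}{|z-\lambda_i|^2}.$$

Under the noise model of Definition 1, the least number of samples per factor $e$ of mean-square accuracy is

$$\tau_0=\inf_K\frac{\int\mathcal N\,d\omega_K}{2G_K(0)}.$$

Here $K$ encloses the spectrum, $G_K$ is its Green function, and $\omega_K$ is its equilibrium measure. Theorem 5 proves this and gives the whole trade-off between iterations and samples. The formula depends on the individual spectrum, including its gaps and clusters.

We then apply it to noiseless Gaussian least squares. It is correct within an absolute constant for every covariance, and exact for regular high-dimensional limits (Theorem 7). When such a limit fills an interval, a single convolution kernel with a constant batch size comes arbitrarily close to the best time-varying method (Theorem 8). For geometric spectra, the optimum is far below $\sqrt\kappa$ and yet superpolynomial in $d$ and $\log\kappa$ (Theorem 11).

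The results concern linear gradient fields without additive noise. They include the search for the stationary point of a non-convex quadratic, but not general non-convex losses. The weights may depend on the problem matrices in any way, but not on the observed trajectory. Thus the displacement factor of [1] and matrix preconditioners lie outside the lower bound.

Section II defines the model and the complex effective dimension. Section III presents the algorithms, and Section IV proves the exact formula. Section V treats Gaussian least squares, and Section VI concludes.

## II. Complex Effective Dimension and Gradient Memory

### A. Foundational Definitions

**Definition 1 (Oracle with Product Noise).** Let $H\in\mathbb R^{d\times d}$ be invertible, and let $Q,\Sigma$ be real positive semidefinite matrices. Write $w=\theta-\theta^*$, where $\theta^*$ is unknown. A query at $\theta$ with batch size $b>0$ returns $g=Hw+\xi$. The noise is square integrable and satisfies

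$$\mathbb E[\xi\mid\text{past}]=0,\qquad \mathbb E[\xi\xi^\top\mid\text{past}]=\frac{w^\top Qw}{b}\,\Sigma. \tag{1}$$

For symmetric $H$, the mean $Hw$ is the gradient of $\frac12w^\top Hw$. An example of (1) is the average of $b$ independent copies of $(H+uv^\top)w$, where $u,v$ are independent and centered with covariances $\Sigma,Q$. Batch sizes are real numbers until Section V.

**Definition 2 (Linear Method).** A linear method with $n$ iterations consists of deterministic real weights $a_{ts}$ and batch sizes $b_0,\dots,b_{n-1}>0$. Its iterates are

$$\theta_t=\theta_0-\sum_{s<t}a_{ts}g_s,\qquad 1\le t\le n, \tag{2}$$

where $g_s$ is queried at $\theta_s$ with batch size $b_s$. Fix any inner-product norm on $\mathbb R^d$. For $0<\varepsilon<1$, the method is *$\varepsilon$-accurate* if $\mathbb E\|w_n\|^2\le\varepsilon\|w_0\|^2$ for every $w_0$.

This class contains step-size and batch-size schedules, any number of momentum buffers, averaging and restarts. It also contains explicit time-fractional updates with a prescribed variable order.

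### B. The Complex Effective Dimension

**Definition 3 (Complex Effective Dimension).** For $z$ outside the spectrum of $H$, let

$$\mathcal N(z)=\big\|Q^{1/2}(zI-H)^{-1}\Sigma^{1/2}\big\|_F^2 .$$

For least squares, $Q=\Sigma=H$ is the Fisher matrix. Then $\mathcal N(-\lambda)=\operatorname{tr}[H^2(H+\lambda I)^{-2}]$ is a familiar effective dimension of ridge regression. It differs from the 2SED, although both discount eigenvalues below a chosen scale.

**Definition 4 (Admissible Set).** A set $K\subset\mathbb C$ is *admissible* if:

- it is a finite union of disjoint closed Jordan domains with analytic boundaries;
- it is symmetric about the real axis;
- its interior contains the spectrum of $H$, and $0\notin K$.

Let $G_K$ be the Green function of the exterior of $K$ with pole at infinity, extended by zero to $K$. Let $\omega_K=\Delta G_K/2\pi$ be the equilibrium measure. For $c\ge0$, define

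$$\gamma(K)=2G_K(0),\qquad B(K)=\int\mathcal N\,d\omega_K,\qquad \tau_c=\inf_K\frac{c+B(K)}{\gamma(K)}. \tag{3}$$

*Intuition.* The number $\gamma(K)$ will be the exponent gained per iteration, and $B(K)$ the mean batch size needed to sustain it. The parameter $c$ is the price of one iteration, measured in samples. For example, let $H=Q=\Sigma=I$, and let $K$ be the disc with center $a>1$ and radius $\sqrt{a(a-1)}$. Then $B=d/(a-1)$ and $e^{-\gamma}=d/(d+B)$. This is the contraction factor of SGD with step $1/a$ and batch size $B$.

## III. Long-Memory SGD and Its Modification

### A. Caputo-Type Updates

A discrete Caputo derivative in time is a weighted sum of past increments. With a general kernel in place of the power law, the update reads

$$\sum_{j=0}^{t}\varphi_j\,(\theta_{t+1-j}-\theta_{t-j})=-g_t. \tag{4}$$

A connected admissible set $K$ determines a kernel. Let $\Psi$ map $\{|\zeta|>1\}$ conformally onto the exterior of $K$, with $\Psi(\infty)=\infty$. By symmetry, we may take its coefficients to be real and have $\Psi(\zeta_0)=0$ at $\zeta_0=e^{G_K(0)}$. Define $\varphi_j$ by

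$$\Psi(\zeta_0\zeta)=-(\zeta-1)\sum_{j\ge0}\varphi_j\zeta^{-j}. \tag{5}$$

Since $\varphi_0\ne0$, the update (4) is a linear method. Building iterations from conformal maps is classical [4], and their noise gain was computed in [10].

### B. Adapting the Memory via Orthogonal Polynomials

For a general admissible set, we let the memory change with time. Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for arc length on $\partial K$, with positive leading coefficients. They are real by symmetry, and satisfy

$$z\pi_t(z)=\sum_{j\le t+1}h_{jt}\pi_j(z),\qquad h_{t+1,t}>0. \tag{6}$$

Polynomials orthogonal on a contour have long been used in deterministic solvers [12].

Call $K$ *generic* if $\pi_t(0)\ne0$ for all $t$. The translate $K+x$ is generic for all but countably many real $x$. Moreover, $\gamma$ and $B$ are continuous under small translations. So generic sets suffice in (3).

Define real polynomials $\Gamma_{ts}$ and noise gains $\beta_t$ by

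$$\frac{\pi_t(z)-\pi_t(\lambda)}{z-\lambda}=\sum_{s<t}\Gamma_{ts}(\lambda)\pi_s(z), \tag{7}$$

$$\beta_t=\sum_{s<t}\big\|Q^{1/2}\Gamma_{ts}(H)\Sigma^{1/2}\big\|_F^2. \tag{8}$$

### C. The Algorithm

> **Algorithm 1: Effective-dimension long-memory SGD**
>
> **Require:** $\theta_0$, a generic admissible set $K$, a margin $\delta>0$, a budget $n_{\max}$.
>
> 1. Choose $n\le n_{\max}$ that maximizes $|\pi_n(0)|$.
> 2. For $t=0,\dots,n-1$:
>    - Query $g_t$ at $\theta_t$ with batch size $b_t=\beta_t+\delta$.
>    - Solve $\sum_{j\le t+1}h_{jt}\pi_j(0)\,\theta_j=\pi_t(0)\,g_t$ for $\theta_{t+1}$.
> 3. **Output** $\theta_n$.

Setting $z=0$ in (6) gives $\sum_jh_{jt}\pi_j(0)=0$. Hence $\theta_{t+1}$ is an affine combination of earlier iterates plus a multiple of $g_t$, and the algorithm is a linear method. When $Q=\Sigma=H$, it uses only the eigenvalues of $H$.

## IV. Convergence Analysis

### A. Foundational Facts and Assumptions

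Our lower bounds need only "$\succeq$" in the covariance formula (1), and our upper bounds need only "$\preceq$". We use basic potential theory [13] and the following two facts. The symbol $\operatorname{avg}_\zeta$ denotes the uniform average over $|\zeta|=\rho$.

**(F1) Lemniscates.** Let $p$ be a polynomial of degree $m\ge1$, and suppose that $\rho>0$ is not the modulus of a critical value. Then $K=\{|p|\le\rho\}$ is a finite union of disjoint closed analytic Jordan domains, and

$$G_K=\frac1m\log^+\frac{|p|}{\rho},\qquad \int f\,d\omega_K=\frac1m\operatorname{avg}_\zeta\sum_{p(z)=\zeta}f(z).$$

**(F2) Orthogonal polynomials** [14], [15]. For admissible $K$, as $n\to\infty$,

$$\frac1n\sum_{t<n}|\pi_t(z)|^2\,|dz|\to\omega_K\ \text{ weakly},\qquad \frac1n\log\sum_{t\le n}\pi_t(0)^2\to\gamma(K).$$

These limits hold for every measure with the Bernstein–Markov property on a regular compact set. Arc length on finitely many analytic Jordan curves is such a measure.

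### B. Propositions and Lemmas

**Lemma 1 (Error Representation).** *Consider the recursion of Algorithm 1 with $\alpha_t=\pi_t(0)$, or the update (4)–(5) with $\alpha_t=\zeta_0^t$. There are real polynomials $P_t,\Gamma_{ts}$ such that*

$$\alpha_tw_t=P_t(H)w_0+\sum_{s<t}\Gamma_{ts}(H)\,\alpha_s\xi_s, \tag{9}$$

$$\sup_t\Big(\|P_t(H)\|_F^2+\sum_{s<t}\|\Gamma_{ts}(H)\|_F^2\Big)<\infty. \tag{10}$$

*With a scalar $\lambda$ in place of $H$, (10) holds uniformly on compact subsets of the interior of $K$. The gains (8) satisfy $n^{-1}\sum_{t<n}\beta_t\to B(K)$ for Algorithm 1, and $\beta_t\le B(K)$ for (4).*

*Proof.* For Algorithm 1, the vectors $y_t=\alpha_tw_t$ satisfy $\sum_jh_{jt}y_j=Hy_t+\alpha_t\xi_t$. Taking divided differences in (6) and using (7) gives

$$\sum_jh_{jt}\Gamma_{js}(\lambda)=\lambda\Gamma_{ts}(\lambda)+\mathbf 1_{\{s=t\}},$$

where $\Gamma_{js}=0$ for $j\le s$. So (9) follows by induction, with $P_t=\pi_t$.

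Cauchy's formula gives $\pi_t(H)=\frac1{2\pi i}\oint_{\partial K}\pi_t(z)(zI-H)^{-1}dz$. By Bessel's inequality,

$$\sum_t\|\pi_t(H)\|_F^2\le\frac1{4\pi^2}\int_{\partial K}\|(zI-H)^{-1}\|_F^2\,|dz|.$$

In particular, $\pi_t(H)\to0$. Parseval's identity in (7) gives

$$\beta_t=\int_{\partial K}\big\|Q^{1/2}(\pi_t(z)I-\pi_t(H))(zI-H)^{-1}\Sigma^{1/2}\big\|_F^2\,|dz|=\int_{\partial K}\mathcal N|\pi_t|^2\,|dz|+o(1).$$

The limit of the averages follows from (F2). The same identity with $Q=\Sigma=I$ proves (10) and its scalar version.

For (4), take generating series in $\zeta^{-1}$ and use (5). This gives (9) with $\Gamma_{ts}=\Gamma_{t-s}$, where

$$\sum_{t\ge0}P_t(\lambda)\zeta^{-t}=\frac{\zeta\,\Psi(\zeta)}{(\zeta-\zeta_0)(\Psi(\zeta)-\lambda)},\qquad \sum_{j\ge1}\Gamma_j(\lambda)\zeta^{-j}=\frac1{\Psi(\zeta)-\lambda}.$$

Both functions are bounded and analytic in $|\zeta|>1$, also with $H$ in place of $\lambda$. Parseval's identity gives (10). It also gives $\beta_t\le B(K)$, because $\Psi$ carries the uniform measure on the unit circle to $\omega_K$. ∎

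**Lemma 2 (Bounded Rescaled Iterates).** *In either case of Lemma 1, suppose that $b_t\ge\beta_t+\delta$ for all $t$, with $\delta>0$. Then $\mathbb E\|w_t\|^2\le C\alpha_t^{-2}\|w_0\|^2$, where $C$ is independent of $t$ and $w_0$.*

*Proof.* Put $Y_t=\alpha_t^2\,\mathbb E[w_t^\top Qw_t]$ and $Z=\delta^{-1}\sup_t|Q^{1/2}P_t(H)w_0|^2$. Suppose that $Y_s\le b_sZ$ for all $s<t$. Then (1) gives $\alpha_s^2\,\mathbb E[\xi_s\xi_s^\top]\preceq Z\Sigma$. The terms of (9) are orthogonal, so

$$Y_t\le\delta Z+\beta_tZ\le b_tZ.$$

By induction, the covariance bound holds for every $s$. The claim now follows from (9) and (10). ∎

The next proposition is the converse. We feed a rescaled copy of the output back into the input, and compare the noise gain of the closed loop with its eigenvalues. The argument is in the spirit of Bode's sensitivity integral and of mean-square stability analysis in control [16].

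**Proposition 3 (Every Method Determines a Set).** *Suppose that a linear method with $n$ iterations is $\varepsilon$-accurate. For all but finitely many $\rho\in(\sqrt\varepsilon,1)$, there are an admissible set $K$ and an integer $1\le m\le n$ such that*

$$m\,\gamma(K)=\log\rho^{-2},\qquad m\,B(K)\le\sum_{t<n}b_t.$$

*Proof.* **Step 1: the set.** By (2),

$$w_t=p_t(H)w_0-\sum_{s<t}R_{ts}(H)\xi_s, \tag{11}$$

where

$$p_t(z)=1-z\sum_{s<t}a_{ts}p_s(z),\qquad R_{ts}(z)=a_{ts}-z\sum_{s<j<t}a_{tj}R_{js}(z).$$

Set $a_{ts}=0$ and $R_{ts}=0$ for $s\ge t$, and write $p=p_n$.

Since $\mathbb Ew_n=p(H)w_0$, accuracy implies $|p|\le\sqrt\varepsilon$ on the spectrum. Also $p(0)=1$, so $m=\deg p$ lies in $[1,n]$. Take $\rho$ as in (F1). Then $K=\{|p|\le\rho\}$ is admissible and $m\gamma(K)=\log\rho^{-2}$.

**Step 2: a covariance that reproduces itself.** For $C\succeq0$ and $\delta\in\{0,1\}$, define recursively

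$$C_t=p_t(H)Cp_t(H)^\top+\sum_{s<t}v_sR_{ts}(H)\Sigma R_{ts}(H)^\top,\qquad v_s=\delta+\frac{\operatorname{tr}(QC_s)}{b_s}. \tag{12}$$

Then $C_n=\mathcal M(C)+\delta C'$, where $C'\succeq0$ and the linear map $\mathcal M$ preserves positive semidefiniteness.

For $\delta=0$ and $C=w_0w_0^\top$, induction using (1) and (11) gives $C_t\preceq\mathbb E[w_tw_t^\top]$. Write the chosen norm as $\|w\|^2=w^\top Mw$. Accuracy gives

$$\operatorname{tr}(M\mathcal M(C))\le\varepsilon\operatorname{tr}(MC)$$

for rank-one $C\succeq0$, and hence for all $C\succeq0$. Therefore the series $C=\sum_{k\ge0}\rho^{-2k-2}\mathcal M^k(C')$ converges.

From now on, use this $C$ and $\delta=1$. Then

$$C_n=\rho^2C,\qquad v_t>0,\qquad \operatorname{tr}(QC_t)\le b_tv_t\quad(t<n). \tag{13}$$

The spectral radius of $p(H)$ is below $\rho$. Iterating (12) at $t=n$ thus gives

$$C=\sum_{k\ge0}\rho^{-2k-2}\,p(H)^k\Big(\sum_{s<n}v_sR_{ns}(H)\Sigma R_{ns}(H)^\top\Big)\big(p(H)^k\big)^\top. \tag{14}$$

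**Step 3: the noise gain of the closed loop.** For $|\zeta|=\rho$ and $0\le t,s<n$, put

$$X^\zeta_{ts}(z)=R_{ts}(z)+\frac{p_t(z)R_{ns}(z)}{\zeta-p(z)}.$$

On rational functions without poles in the spectrum, define the Hilbert seminorm

$$[f]=\big\|Q^{1/2}f(H)\Sigma^{1/2}\big\|_F.$$

Expand $(\zeta I-p(H))^{-1}$ in powers of $\zeta^{-1}$. Parseval's identity, (12) and (14) give

$$\operatorname{avg}_\zeta\sum_{s<n}v_s[X^\zeta_{ts}]^2=\operatorname{tr}(QC_t).$$

Divide by $v_t$, use (13), and sum over $t$:

$$\operatorname{avg}_\zeta\sum_{t,s<n}\frac{v_s}{v_t}[X^\zeta_{ts}]^2\le\sum_{t<n}b_t. \tag{15}$$

**Step 4: the eigenvalues of the closed loop.** Let $A=(a_{ts})_{t,s<n}$ and $a=(a_{ns})_{s<n}$, and let $\mathbf 1$ be the all-ones vector. Define

$$A_\zeta=A+\frac{\mathbf 1a^\top}{\zeta-1}.$$

We have $\det(I+zA)=1$ and $p(z)=1-za^\top(I+zA)^{-1}\mathbf 1$. The rank-one determinant formula gives

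$$\det(I+zA_\zeta)=\frac{\zeta-p(z)}{\zeta-1}.$$

So the nonzero eigenvalues of $A_\zeta$ are $-1/z_1,\dots,-1/z_m$, where the $z_j$ are the roots of $p(z)=\zeta$.

We claim that

$$X^\zeta(z)=(I+zA_\zeta)^{-1}A_\zeta. \tag{16}$$

Fix $\xi\in\mathbb C^n$ and $z$ with $p(z)\ne\zeta$. Run the scalar recursion $w_t=w_0-\sum_sa_{ts}(zw_s+\xi_s)$ from the unique $w_0$ for which $w_n=\zeta w_0$. By (11), the vector $\mathbf w=(w_t)_{t<n}$ equals $-X^\zeta(z)\xi$. On the other hand, $(\zeta-1)w_0=-a^\top(z\mathbf w+\xi)$, so $\mathbf w=-A_\zeta(z\mathbf w+\xi)$. Comparing the two expressions proves (16).

**Step 5: Schur's inequality.** Let $D=\operatorname{diag}(\sqrt{v_t})$. Choose a unitary $U$ such that $U^*D^{-1}A_\zeta DU$ is triangular. By (16), the matrix $U^*D^{-1}X^\zeta(z)DU$ is triangular for every $z$. Its nonzero diagonal entries are the functions $1/(z-z_j)$.

Unitary conjugation preserves the sum of the squared seminorms of the entries. Keeping only the diagonal entries, we obtain

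$$\sum_{t,s<n}\frac{v_s}{v_t}[X^\zeta_{ts}]^2\ge\sum_{j=1}^m\mathcal N(z_j).$$

By (F1), the average of the right side over $\zeta$ is $mB(K)$. Together with (15), this completes the proof. ∎

To evaluate (3), it helps to replace sets by functions. Let $dA$ denote area measure, and put

$$W(z)=\frac1{2\pi}\Delta\mathcal N(z)=\frac2\pi\big\|Q^{1/2}(zI-H)^{-2}\Sigma^{1/2}\big\|_F^2.$$

Since $\mathcal N=O(|z|^{-2})$ at infinity, Green's identity in the exterior of $K$ gives

$$B(K)=\int G_KW\,dA. \tag{17}$$

**Proposition 4 (Subharmonic Test Functions).** *Let $u\ge0$ be continuous and subharmonic on $\mathbb C$, vanish near the spectrum, and satisfy $u(0)>0$. Suppose that $u$ is harmonic for large $|z|$, with $u=m\log|z|+O(1)$. Then*

$$\tau_c\le\frac{cm+\int uW\,dA}{2u(0)}.$$

*Proof.* Since $W(\bar z)=W(z)$, we may average $u$ with its reflection and assume that it is symmetric. Its Riesz measure $\nu$ has compact support and mass $m>0$, and

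$$u(z)=u(0)+\int\log|1-z/\psi|\,d\nu(\psi).$$

Fix a compact neighborhood $O$ of the spectrum inside the interior of $\{u=0\}$. Draw $\psi_1,\psi_2,\dots$ independently from $\nu/m$, and set

$$u_k(z)=u(0)+\frac m{2k}\log\Big|\prod_{j\le k}(1-z/\psi_j)(1-z/\bar\psi_j)\Big|.$$

Outside $O$ we have $W\le C(1+|z|)^{-4}$. Hence $\log|1-z/\psi|$ has norm at most $C(1+|\log|\psi||)$, both in $C(O)$ and in $L^1(\mathbb C\setminus O,W\,dA)$. This bound is $\nu$-integrable because $u(0)$ is finite. By the strong law in separable Banach spaces, $u_k\to u$ in both spaces almost surely. Fix such a realization.

Take $\delta\in(0,u(0))$ outside the countable set of critical levels of the functions $u_k$. For large $k$, the lemniscate $K_k=\{u_k\le\delta\}$ is admissible and contains $O$. Its Green function is $(u_k-\delta)^+/m$. Therefore

$$m\gamma(K_k)=2(u(0)-\delta),\qquad mB(K_k)\le\int uW\,dA+o(1),$$

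where we used (17). Let $k\to\infty$ and then $\delta\to0$. ∎

### C. Main Convergence Theorem

**Theorem 5 (Exact Trade-off between Iterations and Samples).** *Consider the oracle of Definition 1.*

1. *For every $\varepsilon$-accurate linear method and every $\varepsilon'\in(\varepsilon,1)$, there is an admissible $K$ with*
$$n\ge\frac{1}{\gamma(K)}\log\frac1{\varepsilon'},\qquad \sum_{t<n}b_t\ge\frac{B(K)}{\gamma(K)}\log\frac1{\varepsilon'}.$$
2. *For every admissible $K$, there are $\varepsilon$-accurate linear methods such that, as $\varepsilon\to0$,*
$$n\le\Big(\frac1{\gamma(K)}+o(1)\Big)\log\frac1\varepsilon,\qquad \sum_{t<n}b_t\le\Big(\frac{B(K)}{\gamma(K)}+o(1)\Big)\log\frac1\varepsilon.$$

*Consequently, for every $c\ge0$, the infimum over $\varepsilon$-accurate linear methods satisfies*

$$\tau_c\log\frac1\varepsilon\ \le\ \inf\Big(cn+\sum_{t<n}b_t\Big)\ \le\ (\tau_c+o(1))\log\frac1\varepsilon.$$

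*Proof.* Part 1 is Proposition 3 with $\rho^2\in(\varepsilon,\varepsilon')$.

For part 2, first let $K$ be generic. Run Algorithm 1 with

$$n_{\max}=\big\lceil(1+\delta)\log(1/\varepsilon)/\gamma(K)\big\rceil.$$

By (F2), the chosen index satisfies $\pi_n(0)^2\ge\exp\{n_{\max}(\gamma(K)-o(1))\}$. Lemma 2 then shows that the output is $\varepsilon$-accurate for small $\varepsilon$. By Lemma 1, the number of samples is at most $n_{\max}(B(K)+\delta+o(1))$.

Now let $\delta$ tend to zero sufficiently slowly with $\varepsilon$. If $K$ is not generic, also use generic translates that approach $K$ sufficiently slowly.

The last statement follows by letting $\varepsilon'\downarrow\varepsilon$ in part 1 and optimizing over $K$ in part 2. ∎

## V. Application to Gaussian Least Squares

Let $x\sim N(0,H)$ with $H\succ0$, and let the response be $x^\top\theta^*$. A query averages $xx^\top w$ over $b$ fresh samples, where $b$ is now a positive integer. Isserlis' formula gives the noise covariance

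$$b^{-1}\big[(w^\top Hw)H+Hww^\top H\big]. \tag{18}$$

This lies between one and two times the covariance (1) with $Q=\Sigma=H$. We define $\mathcal N$, $B$ and $\tau_c(H)$ with this choice, so that

$$W(z)=\frac2\pi\sum_i\frac{\lambda_i^2}{|z-\lambda_i|^4}.$$

Accuracy is measured by the excess risk $\|w\|_H^2=w^\top Hw$. Let

$$T_c(H)=\limsup_{\varepsilon\to0}\frac{\inf\,(cn+\sum_tb_t)}{\log(1/\varepsilon)},$$

where the infimum is over $\varepsilon$-accurate linear methods for this Gaussian oracle.

### A. Individual Covariances and High-Dimensional Limits

The second term of (18) is negligible in high dimension.

**Lemma 6 (Gaussian Stability).** *Fix $K$, a compact subset of its interior, and $\delta>0$. Suppose that the spectrum lies in this subset and that $b_t\ge\beta_t+\delta d$. For all large $d$, both methods of Lemma 1 satisfy $\mathbb E\|w_t\|_H^2\le C\alpha_t^{-2}\|w_0\|_H^2$, with $C$ independent of $d$, $t$ and $w_0$.*

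*Proof.* Work in an eigenbasis, with $\|w_0\|_H=1$. Put

$$Y_{t,i}=\lambda_i\alpha_t^2\,\mathbb Ew_{t,i}^2,\qquad Y_t=\sum_iY_{t,i},\qquad \beta_{t,i}=\lambda_i^2\sum_{s<t}\Gamma_{ts}(\lambda_i)^2.$$

By Lemma 1, both $P_t(\lambda_i)^2$ and $\beta_{t,i}$ are bounded by a constant $C_0$. Assume that $\delta d\ge2C_0$, and set $Z=4C_0/(\delta d)$.

Suppose that $Y_s+Y_{s,i}\le b_sZ$ for all $s<t$ and all $i$. Then (9) and (18) give $Y_{t,i}\le C_0\lambda_iw_{0,i}^2+\beta_{t,i}Z$. Since $\sum_i\beta_{t,i}=\beta_t$,

$$Y_t+Y_{t,i}\le2C_0+(\beta_t+C_0)Z\le b_tZ.$$

The induction closes, and $Y_t\le C_0+4C_0^2/\delta$. ∎

Call a sequence of $d\times d$ covariances $H_d$ *regular with limit $\mu$* if:

- the empirical spectral measures $\mu_d$ converge weakly to $\mu$, whose support $E$ is a compact subset of $(0,\infty)$;
- the largest distance from an eigenvalue of $H_d$ to $E$ tends to zero;
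- the function $\chi(\eta)=\inf_{x\in E}\mu((x-\eta,x+\eta))$ satisfies $\chi(\eta)/\eta^2\to\infty$ as $\eta\to0$.

The last condition holds for finitely many atoms, and for Marchenko–Pastur laws supported away from zero. Define $B_\mu$, $W_\mu$ and $\tau_c(\mu)$ from

$$\mathcal N_\mu(z)=\int\frac{\lambda^2}{|z-\lambda|^2}\,d\mu(\lambda),$$

with $E$ in place of the spectrum. Identity (17) remains valid.

**Theorem 7 (Gaussian Sample Complexity).**

1. *For every dimension and every $H\succ0$, we have $\tau_0(H)\le T_0(H)\le10^4\,\tau_0(H)$.*
2. *If $H_d$ is regular with limit $\mu$, then $T_{cd}(H_d)/d\to\tau_c(\mu)$ for every $c\ge0$.*

*Proof.* By (18), the lower bound of Theorem 5 applies. Hence $T_c(H)\ge\tau_c(H)$ for all $c$ and $H$.

**Part 1.** Apply Lemma 2 with $2\Sigma$ in place of $\Sigma$, and round the batch sizes up. The proof of Theorem 5 then gives

$$T_0\le\inf_K\frac{1+2B(K)}{\gamma(K)}\le2\tau_1.$$

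It remains to compare $\tau_1$ with $\tau_0$. Fix $K$, and put

$$L=\lambda_{\max},\qquad S=\sum_i\lambda_i^2/L^2\ge1,\qquad M=\max_{|z|=4L}G_K>0.$$

Apply the sub-mean inequality on the disc of radius $L$ about a maximizer. There $|z-\lambda_i|\le6L$, so (17) gives $B(K)\ge SM/648$.

Let $v=M\log_2(|z|/2L)$. Define $u=\max(G_K,v)$ for $|z|\le4L$, and $u=v$ elsewhere. This function satisfies the hypotheses of Proposition 4, with $m=M/\log2$ and $u(0)=G_K(0)$.

For $|z|\ge2L$ we have $W\le32SL^2/(\pi|z|^4)$, which gives $\int v^+W\,dA\le4SM/\log2$. Therefore

$$m+\int uW\,dA\le B(K)+\frac{5SM}{\log2}\le5000\,B(K).$$

Thus $\tau_1\le5000\,\tau_0$.

**Part 2, upper bound.** Fix a generic $K$ that is admissible for $E$. Run Algorithm 1 with $b_t=\lceil\beta_t+\delta d\rceil$. Lemmas 1 and 6 and (F2) give, for large $d$,

$$\frac{T_{cd}(H_d)}d\le\frac{c+B_{\mu_d}(K)+\delta+1/d}{\gamma(K)}.$$

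Let $d\to\infty$ and $\delta\to0$, and then optimize over $K$.

**Part 2, lower bound.** Choose $K_d$ within $1$ of the infimum $\tau_{cd}(H_d)$, and put $u_d=G_{K_d}/G_{K_d}(0)$. By the upper bound and (17), the integrals $\int u_dW_{\mu_d}\,dA$ are bounded.

Fix a small $\eta>0$. Weak convergence and a finite covering of $E$ show that, for large $d$,

$$\mu_d((x-2\eta,x+2\eta))\ge\chi(\eta)/2\qquad\text{for all }x\in E.$$

If $z$ is within $\eta$ of $E$, it follows that $W_{\mu_d}\ge c'\chi(\eta)\eta^{-4}$ on the disc of radius $\eta$ about $z$. The sub-mean inequality gives $u_d(z)\le C\eta^2/\chi(\eta)$, with $C$ independent of $\eta$ and $d$.

Take $\delta\in(0,1)$ that is not a critical level of any $u_d$. Choose $\eta$ so that the last bound is below $\delta$. For large $d$, the set $K_d'=\{u_d\le\delta\}$ is then admissible for $E$ and contains its $\eta$-neighborhood. Its Green function is $(G_{K_d}-\delta G_{K_d}(0))^+$. Outside this neighborhood, $W_{\mu_d}/W_\mu\to1$ uniformly. Hence (17) gives

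$$\tau_c(\mu)\le\frac{c+(1+o(1))B_{\mu_d}(K_d)}{(1-\delta)\gamma(K_d)}\le\frac{1+o(1)}{1-\delta}\cdot\frac{T_{cd}(H_d)+1}{d}.$$

Let $d\to\infty$ and then $\delta\to0$. ∎

### B. Spectra That Fill an Interval

In this case the optimal sets can be identified. We use the following theorem of Hedenmalm and Shimorin.

**(F3) Hele-Shaw flow** [17]. Consider a complete, simply connected, real-analytic Riemannian surface of negative curvature, with a marked point $z_0$. For each $s>0$, there is a unique precompact domain $\Omega_s\ni z_0$, bounded by an analytic Jordan curve, on which every bounded harmonic function $h$ has area integral $s\,h(z_0)$. These domains increase with $s$. Every point other than $z_0$ lies on exactly one of their boundaries.

Let $H_d$ be regular with limit $\mu$, and suppose that $E$ is an interval of positive length. We apply (F3) to the simply connected surface $\widehat{\mathbb C}\setminus E$, with metric $W_\mu|dz|^2$ and $z_0=0$.

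To check the hypotheses, write $W_\mu=\frac2\pi\|F'\|^2$, where $F(z)\in L^2(\mu)$ is the function $\lambda\mapsto\lambda/(\lambda-z)$. The metric is positive and real-analytic, also in the chart $1/z$. In both charts, $F'$ and $F''$ are linearly independent. The strict Cauchy–Schwarz inequality therefore gives $\Delta\log\|F'\|^2>0$, so the curvature is negative. At a small distance $\eta$ from $E$ we have $W_\mu\ge c'\chi(\eta)\eta^{-4}\ge\eta^{-2}$, so the metric is complete.

Let $s_*$ be the parameter with $\infty\in\partial\Omega_{s_*}$. For $s>s_*$, the set $K_s=\widehat{\mathbb C}\setminus\Omega_s$ is connected and admissible. Its symmetry follows from uniqueness in (F3).

**Theorem 8 (Optimality of a Caputo-Type Update).** *Under these assumptions, $\tau_0(\mu)=s_*/2$. For each $c>0$, the infimum $\tau_c(\mu)$ is attained by $K_s$ with $s=2\tau_c(\mu)$. For $c=0$, it is approached as $s\downarrow s_*$.*

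*Moreover, fix $s>s_*$ and $\delta>0$. Run the update (4)–(5) built from $K_s$, with the constant batch size $\lceil(B_\mu(K_s)+\delta)d\rceil$. Then, for all large $d$,*

$$\mathbb E\|w_t\|_H^2\le Ce^{-\gamma(K_s)t}\|w_0\|_H^2,$$

*with $C$ independent of $d$, $t$ and $w_0$.*

*Proof.* We first derive the sub-mean inequality

$$\int_{\Omega_s}vW_\mu\,dA\ge s\,v(0) \tag{19}$$

for $v$ continuous on $\overline{\Omega_s}$ and subharmonic inside. The function $I(\sigma)=\int_{\Omega_\sigma}vW_\mu\,dA$ is Lipschitz on $(0,s]$ and tends to zero at $0$, because $\Omega_\sigma$ has area $\sigma$.

Let $h$ be harmonic in $\Omega_\sigma$ with boundary values $v$. As $\eta\to0$, the set $\Omega_\sigma\setminus\Omega_{\sigma-\eta}$ shrinks to the boundary. Hence

$$I(\sigma)-I(\sigma-\eta)=\eta\,h(0)+o(\eta).$$

Since $h(0)\ge v(0)$, integration gives (19).

For $s<s_*$, apply (19) to $G_K$. By (17), $B_\mu(K)\ge\frac s2\gamma(K)$ for every admissible $K$. So $\tau_0(\mu)\ge s_*/2$.

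For $s>s_*$, the function $G_K-G_{K_s}$ is subharmonic on $\Omega_s$, because the poles at infinity cancel. Now (17) and (19) give

$$B_\mu(K)-B_\mu(K_s)\ge\frac s2\big(\gamma(K)-\gamma(K_s)\big). \tag{20}$$

Put $c(s)=\frac s2\gamma(K_s)-B_\mu(K_s)$. Applying (19) to $-\min(G_{K_s},M)$ and letting $M\to\infty$ shows that $c(s)\ge0$. By (20), $\tau_{c(s)}(\mu)=s/2$, and $K_s$ attains this value. In particular,

$$\tau_0(\mu)\le\frac{B_\mu(K_s)}{\gamma(K_s)}\le\frac s2.$$

Letting $s\downarrow s_*$ proves the claims for $c=0$.

The function $c\mapsto\tau_c(\mu)$ is strictly increasing, since $\gamma(K)\le2G_E(0)<\infty$. For $c>0$, the number $s=2\tau_c(\mu)$ therefore exceeds $s_*$. The equality $\tau_{c(s)}(\mu)=\tau_c(\mu)$ then forces $c(s)=c$.

Finally, Lemma 1 gives $\beta_t\le d\,B_{\mu_d}(K_s)=d(B_\mu(K_s)+o(1))$. The convergence bound follows from Lemma 6 with margin $\delta/2$. ∎

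For these spectra, changing the memory or the batch size over time gives no asymptotic gain. The effective dimension determines the metric, the metric determines $\Omega_s$, and (5) gives the kernel.

### C. Geometric Spectra

Let $H$ have the eigenvalues $\lambda_j=e^{\ell j}$ for $1\le j\le r$, each with multiplicity $k$. Then $d=kr$ and $\kappa=e^{\ell(r-1)}$. With exact gradients, $r$ steps solve the problem. Since $\tau_0$ is proportional to $k$, the next two lemmas take $k=1$.

**Lemma 9 (Upper Estimate).** *For any $q_1,\dots,q_r>0$,*

$$\tau_0\le2\sum_jA_je^{2A_j/q_j},\qquad A_j=1+\sum_iq_i\log\Big(1+\frac{2\lambda_j}{\lambda_i}\Big).$$

*Moreover, with $V_j=1+\ell\sum_{i<j}(j-i)q_i$,*

$$A_j\le V_j+2\sum_iq_i\min\big(1,e^{\ell(j-i)}\big). \tag{21}$$

*Proof.* Apply Proposition 4 to $u=(1+\sum_iq_i\log|1-z/\lambda_i|)^+$. Fix $j$, and write $x=|z/\lambda_j-1|$.

For $x\le1$ we have $u\le(A_j+q_j\log x)^+$. This vanishes for $x\le x_0=e^{-A_j/q_j}$. For $x\ge1$, concavity of the logarithm gives $u\le xA_j$. So the contribution of $\lambda_j$ to $\int uW\,dA$ is at most

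$$4A_j\int_{x_0}^\infty\max(1,x)\,x^{-3}\,dx\le4A_jx_0^{-2}.$$

Summing over $j$ proves the first claim. The second follows from $\log(1+2x)\le\log^+x+2\min(1,x)$. ∎

For the converse, fix an admissible $K$ and put

$$u=\frac{G_K}{G_K(0)},\qquad \nu=\frac{\omega_K}{G_K(0)},\qquad \mathcal E=\int\mathcal N\,d\nu=\frac{2B(K)}{\gamma(K)}.$$

Let $\sigma=\tanh(\ell/2)$, and extend $\lambda_j=e^{\ell j}$ to all integers $j$. Let $U_j$ be the mean of $u$ on the circle $|z|=(1+\sigma)\lambda_j$. Write $m(x)=\nu(\{|z|<x\})$ and $m_j=m((1+\sigma)\lambda_j)$. Jensen's formula gives

$$U_j=1+\int_0^{(1+\sigma)\lambda_j}\frac{m(x)}x\,dx,\qquad U_{j+1}\ge U_j+\ell m_j. \tag{22}$$

**Lemma 10 (Lower Estimate).** *We have $U_r\le5\mathcal E$. Also, for $1\le j\le r$, $R\ge2$ and $y\ge0$,*

$$\frac{R-1}{R+1}U_j\le m(R\lambda_j)\log\frac{R+1}\sigma+\frac y2(m_j-m_{j-1})+\frac12\mathcal Ee^{-y}. \tag{23}$$

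*Proof.* In the coordinate $\zeta=\lambda_r/(\lambda_r-z)$, identity (17) gives $\mathcal E\ge\frac2\pi\int u\,dA(\zeta)$. The sub-mean inequality on the disc of radius $|\zeta|$ about $\zeta$ yields

$$u(z)\le\tfrac12\mathcal E\,|1-z/\lambda_r|^2.$$

This proves the first claim.

For the second, apply the Poisson–Jensen formula in $|z|<R\lambda_j$ at the point $\lambda_j$, where $u$ vanishes. The Poisson kernel is at least $(R-1)/(R+1)$, and $u\ge0$. Hence

$$\frac{R-1}{R+1}U_j\le\int_{|\psi|<R\lambda_j}\log\frac{(R+1)\lambda_j}{|\psi-\lambda_j|}\,d\nu(\psi).$$

Outside the disc $|\psi-\lambda_j|<\sigma\lambda_j$, the integrand is at most $\log((R+1)/\sigma)$. The disc has mass at most $m_j-m_{j-1}$, because $(1-\sigma)\lambda_j=(1+\sigma)\lambda_{j-1}$. Inside it, use $\log x\le\frac y2+\frac12e^{-y}x^2$ with $x=\lambda_j/|\psi-\lambda_j|$. Since $x^2\le\mathcal N(\psi)$, this gives (23). ∎

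**Theorem 11 (Sample Complexity for Geometric Spectra).** *The following hold uniformly in the multiplicity $k$.*

1. *For fixed $r\ge2$ and $\kappa\to\infty$, with constants depending only on $r$,*
$$T_0(H)\asymp k\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^{r-1}.$$
2. *For fixed $\ell>0$ and $r\to\infty$,*
$$T_0(H)=k\exp\Big\{(1+o(1))\big(\tfrac92\,r\log\kappa\big)^{1/3}\Big\}.$$

*Proof.* By Theorem 7, it suffices to estimate $\tau_0=\frac12\inf_K\mathcal E$ for $k=1$.

**Part 1.** In Lemma 9, choose recursively $q_j=5V_j/\log\ell$ for $j<r$, and $q_r=V_r$. Then $V_j\sim(5\ell/\log\ell)^{j-1}$ as $\ell\to\infty$. For $j<r$, (21) gives $A_j\le(1+o(1))V_j$. So the $j$th term of the sum is at most $V_j\ell^{2/5+o(1)}=o(V_r)$. The last term is $O(V_r)$. This proves the upper bound.

For the lower bound, we may assume that $\mathcal E\le\ell^r$. Use (23) with $R=3$ and $y=\log(2\ell^r)$. Since $U_j\ge1$, we obtain $m(3\lambda_j)\ge c_rU_j/\log\ell$ for large $\ell$. By (22),

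$$U_{j+1}\ge(\ell-\log3)\,m(3\lambda_j).$$

Therefore $5\mathcal E\ge U_r\ge(c_r'\ell/\log\ell)^{r-1}$.

**Part 2, a comparison sequence.** Put $a_*=(9\ell/2)^{1/3}$. We must show that $\log\tau_0\sim a_*r^{2/3}$. For $a>0$ and a large integer $J$, define

$$y_j=a(r+J-j)^{2/3},\qquad F_j=e^{-y_j},\qquad S_j=\frac{F_{j+1}-F_j}\ell>0.$$

Fix an integer $M\ge0$. Differentiating $e^{-ax^{2/3}}$ twice shows that, as $J\to\infty$,

$$\frac{S_j}{F_j}\to0,\qquad \frac{y_j(S_j-S_{j-1})}{F_j}\to\frac{4a^3}{9\ell}=2\Big(\frac a{a_*}\Big)^3. \tag{24}$$

Both limits are uniform in $r$ and in $1\le j\le r+M+1$. In particular, $F_{j+1}/F_j\to1$ uniformly.

**Part 2, upper bound.** Let $a>a_*$. Take $q_1=S_1/F_1$, and $q_j=(S_j-S_{j-1})/F_1$ for $j\ge2$. These numbers are positive for large $J$, and $V_j=F_j/F_1$.

The sum in (21) is at most $F_1^{-1}\sum_{i=j}^rS_ie^{-\ell(i-j)}$. By (24), this is $o(V_j)$ uniformly as $J\to\infty$. We may therefore fix $J$, independently of $r$, so that $A_j\le2V_j$ and $2A_j/q_j\le y_j$ for all $j$. Lemma 9 gives $\tau_0\le4r/F_1$. Hence $\log\tau_0\le(a+o(1))r^{2/3}$.

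**Part 2, lower bound.** Let $a<a_*$. Choose an integer $M$ and $\eta>0$ such that $R=e^{M\ell}\ge2$ and

$$\frac{R-1}{R+1}-2\eta>\Big(\frac a{a_*}\Big)^3.$$

Put $\eta'=\eta/\log((R+1)/\sigma)$, and note that $m(R\lambda_j)\le m_{j+M}$. Fix $J$ large in terms of these constants, and then let $r$ be large.

Set $\Lambda=1/(rF_1)$, and suppose for a contradiction that $\mathcal E\le\Lambda/r$. Call an index $j$ *good* if

$$U_j\ge\Lambda F_j\qquad\text{and}\qquad m_j\ge\Lambda S_j.$$

The index $M+1$ is good. Indeed, (23) with $j=1$ and $y=y_1$ gives $m_{M+1}\ge c'r^{-2/3}$. Also $U_{M+1}\ge1$, while $\Lambda F_{M+1}$ and $\Lambda S_{M+1}$ are $O(1/r)$.

Suppose that $j-1$ is good and $j\le r$. Then (22) gives $U_j\ge\Lambda F_j$. There are two cases.

- If $m_{j+M}\le\eta'\Lambda F_j$, apply (23) with $y=y_j$. The first and last terms on its right side are each at most $\eta\Lambda F_j$. By (24),
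$$m_j-m_{j-1}\ge\frac{2\Lambda F_j}{y_j}\Big(\frac{R-1}{R+1}-2\eta\Big)\ge\Lambda(S_j-S_{j-1}).$$
So $j$ is good.
- Otherwise, (22) and (24) give
$$U_{j+M+1}\ge(1+\ell\eta')\Lambda F_j\ge\Lambda F_{j+M+1},\qquad m_{j+M+1}\ge\eta'\Lambda F_j\ge\Lambda S_{j+M+1}.$$
So $j+M+1$ is good.

It follows that some index in $[r-M-1,r]$ is good. Therefore

$$\Lambda\,e^{-a(J+M+1)^{2/3}}\le U_r\le5\mathcal E\le\frac{5\Lambda}r,$$

which is false for large $r$. Thus $\mathcal E>1/(r^2F_1)$ for every admissible $K$, and $\log\tau_0\ge(a-o(1))r^{2/3}$.

Letting $a\to a_*$ from both sides completes the proof. ∎

## VI. Conclusion and Future Work

For linear gradient fields with product noise, the complex effective dimension and the spectrum determine the best asymptotic performance of prescribed gradient memory. One extremal problem gives the trade-off between iterations and samples, and an orthogonal-polynomial recurrence attains it. This gives a precise form, in this setting, to the proposal of [1] that effective dimension should govern memory. For regular high-dimensional Gaussian problems whose spectrum fills an interval, a Caputo-type convolution suffices, with a conformal-map kernel in place of the power law.

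We have not treated weights that depend on the trajectory, multiplicative noise far from product form, or nonlinear gradient fields. A practical version would also have to estimate $\mathcal N$ from the data stream.
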